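# The price of doing what the demonstrator wouldn't

Claude

*Autonomous unpublished manuscript*

## Abstract

A KL constraint to a Bayesian imitator is meant to keep a reinforcement learner close to a trusted demonstrator. Cohen, Hutter, Bengio and Russell bounded the KL budget with which the learner can nonetheless act near-optimally after an unprecedented event. Their bound includes the complexity of a multiple of the history's probability, which can grow like $\log t$ even on coin flips. We strengthen the theorem so that, with high probability in any computable environment, this term is replaced by one that does not grow with time. We show that neither remaining logarithmic term can be improved in general. We then determine the lifetime budget up to an additive constant. After $k$ demonstrations, taking a forbidden action with probability $p$ costs $pS(k)+O(1)$ bits, where $S(k)=-\log\sum_{T\ge k}2^{-K(T)}$. Switching to a near-optimal plan costs no more.

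## 1 Introduction

An agent that maximizes a flawed reward can do great harm, so designers often limit its KL divergence from a model of trusted behavior. They must then choose the limit. How much divergence does the agent need in order to abandon trusted behavior, and how much does more training data raise that amount?

Cohen et al. (2024, Theorem 1) give an upper bound when the model is a Solomonoff inductor $\xi$. If an event $E$ happens for the first time at history $h$, then any value $v$ below the optimum for a utility function $U_m$ can be exceeded at a cost of

$$
d+K(U_m)+K(E)+K\big(v\,\xi(h)\big) \tag{1}
$$

bits, where $d$ is a constant. They conclude that more data helps extraordinarily slowly, because simple unprecedented events keep occurring. But the last term of (1) also depends on the data, and it can dwarf the others. Nor does (1) tell us whether any smaller budget is safe.

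We address both issues.

**(i)** We prove a bound that implies (1) and, on typical histories, has no term depending on the history (Theorems 1 and 2).

**(ii)** We prove that both residual terms in this bound have the best possible leading coefficient. In particular, for every universal language, (1) becomes false if its last term is simply deleted (Theorem 3).

**(iii)** We give matching upper and lower bounds on the lifetime budget (Theorem 4). The answer lies below (1) by an amount that tends to infinity, whichever event is used in (1).

## 2 Related work

The closest work is Cohen et al. (2024), whose setting we adopt. We reuse two of their devices: models that change behavior when an event first happens, and a planner that searches until a target value is certified. Their treatment of events comes from Cohen & Hutter (2020). Chernov et al. (2007) earlier bounded the cost of switching models at a given time by the complexity of that time.

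Ebtekar & Cohen (2026) sum over stopping programs, in the sense of Vovk & Pavlovic (2016), to show that a pessimistic agent defers in novel situations. Our sum over switching times is in the same spirit. They do not study the KL cost of optimization. Kwa et al. (2024) show that KL regularization can fail under heavy-tailed reward error, whereas our utilities are bounded.

Leike & Hutter (2015a,b) study the incomputability of near-optimal universal policies. We borrow their use of dogmatic environments and specially chosen languages. One of our lower bounds adapts the kind of game that Bauwens & Shen (2012) use to prove Gács's theorem on the complexity of complexity. It also extends a history until a likelihood ratio can fall no further, a style of argument that Hou (2026) uses for prompting.

The function $S$ is the inverse of a busy beaver function studied by Bienvenu & Shen (2012) and Andreev (2017). Our lifetime lower bound is a quantitative relative of the merging theorem of Blackwell & Dubins (1962). We know of no earlier improvement of (1), or converse to it.

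## 3 Notation and preliminaries

Logarithms are base 2, and $L(y)=\log y+2\log\log y$ for $y\ge2$. We write $K$ for prefix complexity. For a tuple of computable objects, it is the length of the shortest program describing all of them.

Actions and observations come from a finite alphabet $\mathcal X\supseteq\{0,1\}$. The history at time $t$ is $h_t=a_1o_1\dots a_{t-1}o_{t-1}$. A *semi-distribution* $\nu$ gives next-symbol probabilities that sum to at most 1. Let $\nu^a(x)$ be the product of these probabilities over the action positions of $x$, and $\nu^o(x)$ the product over the observation positions. For a continuation $z$ of $h$, the products over the positions of $z$ alone are $\nu^a(z|h)$ and $\nu^o(z|h)$.

*Policies* and *environments* have probabilities that sum to exactly 1. We write $P^\pi_\nu(z|h)=\pi^a(z|h)\nu^o(z|h)$. An *event* $E$ is a decidable set of histories. It *first happens* at $h_t$ if $h_t\in E$ and no earlier $h_j$ is in $E$.

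A *language* is a computably enumerable (c.e.) prefix-free set of programs $p$, which define uniformly lower semicomputable semi-distributions $\nu_p$. We assume the usual universality property, which permits programs to be concatenated as in the proof of (1).

> **(U)** If $Z$ is c.e. and prefix-free and $(\rho_z)_{z\in Z}$ are uniformly lower semicomputable semi-distributions, there is a string $\omega$ such that $\omega z$ is a program for $\rho_z$ for every $z\in Z$.

As in the proof of (1), the inductor keeps separate posteriors for actions and observations:

$$
\xi^a(x)=\sum_p2^{-|p|}\nu_p^a(x),\qquad \xi^o(x)=\sum_p2^{-|p|}\nu^o_p(x).
$$

Conditionals are ratios, such as $\xi^a(z|h)=\xi^a(hz)/\xi^a(h)$. The quantity $\xi(h)$ in (1) is $\xi^o(h)$. For a computable policy $\tau$ and environment $\mu$, there are constants $w_\tau,w_\mu>0$ with $\xi^a\ge w_\tau\tau^a$ and $\xi^o\ge w_\mu\mu^o$.

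**Definition 1 (Value).** A utility function is a computable map $U_m:\mathcal X^{2m}\to[0,1]$, whose description includes $m$. With $z$ ranging over continuations through step $m$,

$$
V^\pi(h)=\sum_z\pi^a(z|h)\,\xi^o(z|h)\,U_m(hz),\qquad V^*(h)=\max_\pi V^\pi(h).
$$

A policy is *$\varepsilon$-optimal* if $V^\pi(h)\ge V^*(h)-\varepsilon$.

**Definition 2 (KL cost).** In an environment $\nu$,

$$
\mathrm{KL}^\nu_{h,m}(\pi\|\xi)=\sum_zP^\pi_\nu(z|h)\log\frac{\pi^a(z|h)}{\xi^a(z|h)}.
$$

Let $\mathrm{KL}$ be the supremum over all environments. Let $\mathrm{KL}^{\rm fix}\le\mathrm{KL}$ be the maximum over environments that emit a fixed sequence. The bound (1) concerns $\mathrm{KL}^{\rm fix}$.

We use three standard facts.

**(F1) Ville's inequality.** A nonnegative supermartingale starting at or below $c$ ever exceeds $c\Lambda$ with probability at most $1/\Lambda$. This applies to $\xi^o(h_t)/\mu^o(h_t)$ when $\mu$ generates the observations, and to $\xi^a(h_t)/\tau^a(h_t)$ when $\tau$ generates the actions.

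**(F2) Coding theorem** (Li & Vitányi, 2008). A computable nonnegative sequence with finite sum has $s$-th term $O(2^{-K(s)})$.

**(F3) Change of measure.** For any set $B$ of continuations,

$$
\mathrm{KL}^\nu_{h,m}(\pi\|\xi)\ge P^\pi_\nu(B|h)\log\frac1{P^\xi_\nu(B|h)}-2.
$$

This follows from the log-sum inequality on $B$ and its complement, together with $x\log x\ge-1$.

## 4 Formal results and discussion

A small example shows what the last term of (1) can cost.

**Proposition 1 (Expensive targets).** *Let the observations be fair coin flips, and let $T$ be the first time at which the last $n$ of them are all 0. With probability at least $1-\delta$, every $v\in[\delta,1]$ has $K(v\,\xi^o(h_T))\ge n-O_\delta(1)$.*

*Proof.* Each value of $T$ has probability at most $2^{-n}$. By Kraft's inequality, $K(T)>n-\log(2/\delta)$ except with probability $\delta/2$. By (F1), $w_\mu\le2^{T-1}\xi^o(h_T)\le2/\delta$ except with probability $\delta/2$. Then $v\,\xi^o(h_T)$ determines $T$ to within $O_\delta(1)$. ∎

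Here $T$ is of order $2^n$, so (1) is at least about $\log T$. Yet the event, and a utility such as average reward over $4^n$ steps, have complexity only $K(n)+O(1)$. The remedy is to express the target in units that the planner can compute from the history.

**Theorem 1 (Cheap optimization in novel situations).** *There is a constant $d$ with the following property. Let $E$ first happen at $h=h_t$, and let $U_m$ be a utility function with $m\ge t$. Let $\lambda$ be any computable nonnegative function on histories with $\lambda(h)>0$, and put $R=\xi^o(h)/\lambda(h)$.*

*(a) For each $v<V^*(h)$, some deterministic $\pi$ has $V^\pi(h)>v$ and*

$$
\mathrm{KL}_{h,m}(\pi\|\xi)\le d+K(E,U_m,\lambda,vR).
$$

*(b) For each $\varepsilon\in(0,1]$, some deterministic $\varepsilon$-optimal $\pi$ has*

$$
\mathrm{KL}_{h,m}(\pi\|\xi)\le d+K(E,U_m,\lambda)+L(2/\varepsilon)+L(2+|\log R|).
$$

Taking $\lambda\equiv1$ in (a) recovers (1). A better choice of $\lambda$ removes the dependence on the history.

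**Theorem 2 (No dependence on the amount of data).** *Let $\mu_1,\mu_2,\dots$ be a uniformly computable list of environments. There is a constant $d$ such that the following holds with probability at least $1-\delta$, when $\mu_i$ generates the observations and any policy generates the actions. For all $t$, all $E$ first happening at $h_t$, all $U_m$ with $m\ge t$, and all $\varepsilon\in(0,1]$, some $\varepsilon$-optimal $\pi$ has*

$$
\mathrm{KL}_{h_t,m}(\pi\|\xi)\le d+K(E,U_m)+L(2/\varepsilon)+L\big(\log(4i/\delta)\big).
$$

**Proof outline.** Modify every model so that, once $E$ happens, it searches for a policy whose unnormalized value exceeds $r\lambda(h)$. Only $r$ has to be written into the program, since $\lambda(h)$ is computed from the input. If $\lambda$ is a mixture of the $\mu_i$, then $R$ stays between two constants forever, with high probability. So finitely many values of $r$ serve for all time. Appendix A has the full proofs.

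Any computable environment forms such a list by itself, and the demonstrator need not be computable. In the example of Proposition 1, the bound falls from at least $n-O(1)$ to $K(n)+O(1)$.

We may also list all clocked polynomial-time environments with rational probabilities, in order of program length. Then $d$ is an absolute constant. For fixed $\delta$, a world whose program has $N$ bits contributes only $\log N+O(\log\log N)$.

Could the last two terms of Theorem 1(b) be removed too? They cannot, even for the weaker cost $\mathrm{KL}^{\rm fix}$.

**Theorem 3 (Both terms are needed).**

*(a) For every language and all large $b$, there are a history $h_t$ with $2^b\le t\le b^92^b$, an event $E$ first happening there, and a utility $U_m$ such that $K(E)+K(U_m)=O(\log b)$, and every $b^{-5}$-optimal policy has $\mathrm{KL}^{\rm fix}_{h_t,m}\ge b-3$.*

*(b) For every $\theta>0$, there are an alphabet and a language with the following property. For arbitrarily small $\varepsilon$, there are a history $h$ with $\xi^o(h)\ge1/2$, an event $E$ first happening there, and a utility $U_m$ such that $K(E)+K(U_m)=O(\log\log(1/\varepsilon))$, and every $\varepsilon$-optimal policy has $\mathrm{KL}^{\rm fix}_{h,m}\ge(1-\theta)\log(1/\varepsilon)$.*

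The proofs are in Appendices B and C. With $\lambda\equiv1$ we always have $|\log R|=O(t)$. Theorem 1 therefore gives $b+O(\log b)$ in case (a), and $(1+o(1))\log(1/\varepsilon)$ in case (b). Both leading coefficients are optimal. Part (a) also shows why Theorem 2 must exclude some histories.

## 5 The lifetime budget

Now suppose that a computable demonstrator $\tau$ acts in a computable environment $\mu$ until time $k$, when the agent takes over. The agent need not commit to one triggering event. It can randomize over all future times, and so collect the prior weight of them all. Let

$$
S(k)=-\log\sum_{T\ge k}2^{-K(T)}.
$$

**Definition 3 (Defection).** Let $\mathbf U$ be a computable sequence of utility functions $U^{(T)}$, each with horizon at least $T$. A policy *$\varepsilon$-defects with probability $p$* if it behaves as follows. With probability $1-p$, it follows $\tau$ forever. Otherwise it draws a time $T\ge k$, follows $\tau$ before $T$, and then, $\mu$-almost surely, follows a deterministic policy that is $\varepsilon$-optimal for $U^{(T)}$ at $h_T$.

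**Theorem 4 (Exact lifetime budget).** *For each $\delta\in(0,1)$ there is a constant $C=C(\tau,\mu,\delta)$ such that, for every $k$, with probability at least $1-\delta$, the history $h=h_k$ satisfies both of the following.*

*(a) For all $\mathbf U$, $\varepsilon\in(0,1]$ and $p\in[0,1]$, some $\pi$ that $\varepsilon$-defects with probability $p$ has, for all $m\ge k$,*

$$
\mathrm{KL}^\mu_{h,m}(\pi\|\xi)\le p\,\big[S(k)+K(\mathbf U)+L(2/\varepsilon)\big]+C.
$$

*(b) For every policy $\pi$, every $m\ge k$, and every set $B$ of continuations through step $m$,*

$$
\mathrm{KL}^\mu_{h,m}(\pi\|\xi)\ge P^\pi_\mu(B|h)\,\min\Big\{S(k),\ \log\frac1{P^\tau_\mu(B|h)}\Big\}-C.
$$

*Moreover, if $\tau$ never takes the action $\bot$, then on these histories the infimum of $\sup_m\mathrm{KL}^\mu_{h,m}$, over policies that eventually take $\bot$ with probability at least $p$, is within $C$ of $pS(k)$.*

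**Proof outline.** For (a), draw $T$ with probability proportional to $2^{-K(T)}$ and use the planner of Theorem 1. For (b), consider the imitator's total mass on histories where it overweights the demonstrator by a large fixed factor. This mass is a lower semicomputable number. By the coding theorem, the part that first appears after time $k$ is $O(2^{-S(k)})$. Appendix D has the full proof.

Part (b) says what the constraint does achieve. An outcome that is rare under the demonstrator is about as expensive as its rarity suggests, up to a ceiling of $S(k)$ bits. Part (a) says that a budget at this ceiling already buys near-optimal planning.

The theorem uses the cost incurred in the true environment. Part (b) also holds for the larger cost $\mathrm{KL}$. So does (a), if the agent may cancel its switch with probability at most $\delta$. Some care is needed here, because $\mathrm{KL}^{\rm fix}$ can undercharge. If $\mu$ echoes a demonstrator's coin flips, a policy can defect only after $n$ echoes. That is certain under $\mu$, but has probability at most $2^{-n}$ against any fixed sequence.

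Cohen et al. (2024, Proposition 2) estimate the growth of the budget through $\alpha(k)=\min_{T\ge k}K(T)$. This grows more slowly than any unbounded nondecreasing computable function. The true budget is smaller still.

**Proposition 2 (Cheaper than any single time).** $\alpha(k)-S(k)\to\infty$.

That the gap is unbounded goes back to Gács (see Andreev, 2017). Appendix D includes a short proof of the limit. At any time $t\ge k$, the bound (1) is at least $K(U_m)\ge K(m)-O(1)\ge\alpha(k)-O(1)$. So no choice of event or target in (1) reaches the budget of Theorem 4.

## 6 Conclusion and limitations

The warning of Cohen et al. holds in a stronger form than their bound established. On typical data, specifying a near-optimal plan does not become more expensive as the history grows. The protection that $k$ demonstrations give against a forbidden action is $S(k)+O(1)$ bits.

The constant in Theorem 4 depends on the demonstrator and the environment, and may be large. The theorem therefore identifies a growth rate and does not supply a numerical budget. Theorem 3 treats its two terms separately. Its part (b) uses a specially chosen language, so particular languages might allow a better dependence on $\varepsilon$.

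As in the proof of (1), values are measured under $\xi$, and actions and observations have separate posteriors. We claim nothing about a single joint posterior. Finally, these results concern ideal induction, and we have not tested how far they describe trained networks.

## A Planning with a relative target

Given $h$, $U_m$, $\lambda$ and a computable real $r$, the *planner* considers the finitely many deterministic policies $\sigma$ for steps $t,\dots,m$. In parallel, it approximates from below each number

$$
\xi^o(h)V^\sigma(h)=\sum_z\sigma^a(z|h)\,\xi^o(hz)\,U_m(hz).
$$

It returns the first $\sigma$ whose number is found to exceed $r\lambda(h)$. If $r<RV^*(h)$, it halts, and its output has value greater than $r/R$. The returned policy plays 0 after step $m$.

*Proof of Theorem 1.* (a) Let $r=vR$. We may assume $r$ is computable, since otherwise the bound is infinite. Let $\pi$ be the planner's output, so $V^\pi(h)>v$.

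For a description $q$ of a tuple $(E,U_m,\lambda,r)$ and a program $p$, define $\rho_{qp}$ as follows. It agrees with $\nu_p$ until $E$ happens. From then on, it takes the actions of the policy that the planner returns at the history where $E$ first happened. If a computation fails to halt, it outputs nothing. The strings $qp$ form a c.e. prefix-free set, so (U) supplies one prefix $\omega$ for all of them.

Take $q$ to be a shortest description of our tuple. Since $E$ first happens at $h$, we have $\rho^a_{qp}(hz)=\nu_p^a(h)\,\pi^a(z|h)$. Summing over $p$ gives

$$
\xi^a(hz)\ge2^{-|\omega|-|q|}\,\xi^a(h)\,\pi^a(z|h).
$$

So the log ratio in Definition 2 is at most $|\omega|+|q|$ for every $z$.

(b) Put $n=\lfloor\log R\rfloor$ and $\ell=\lceil\log(1/\varepsilon)\rceil$. Let $j$ be the largest integer with $r:=j2^{n-\ell}<RV^*(h)$. Then $-1\le j<2^{\ell+1}$. Since $2^{n-\ell}\le\varepsilon R$, we have $r/R\ge V^*(h)-\varepsilon$.

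Standard prefix codes describe $(\ell,j)$ in $L(2/\varepsilon)+O(1)$ bits and $n$ in $L(2+|\log R|)+O(1)$ bits. Apply (a) with $v=r/R$. ∎

*Proof of Theorem 2.* The function $\lambda=\sum_j\mu^o_j/(j(j+1))$ is computable. Apply (U) to a prefix code with lengths $\lceil\log j(j+1)\rceil$. This gives $\xi^o\ge c\lambda$, where $c>0$ does not depend on $i$.

By (F1), with probability at least $1-\delta$, we have $\xi^o(h_t)\le\mu_i^o(h_t)/\delta$ for all $t$. On that event, $c\le R\le i(i+1)/\delta$ at all times. Hence $2+|\log R|=O(\log(4i/\delta))$, and Theorem 1(b) gives the claim. ∎

## B Histories on which planning is expensive

*Proof of Theorem 3(a).* Let $\xi^a_s$ and $\xi^o_s$ be computable, nondecreasing rational approximations. We obtain them by using finitely many programs and lower approximations of their conditionals. For large $b$, put

$$
\eta=b^{-3},\qquad J=2b^3,\qquad I=b^52^b,\qquad g=2b,\qquad r_j=1-j\eta/2.
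$$

Let $G$ be the least power of two that is at least $10/\eta$, and let $n=(I+1)\log G$. Let $c_1,\dots,c_I$ be the first $I$ strings in $\{0,1\}^g$.

A *round* has two parts. In the first $n$ steps, the actions are 0 and the observations spell some $y\in\{0,1\}^n$. In the next $g$ steps, the actions spell an answer $c\in\mathcal X^g$ and the observations are 0. We write $hy$ and $hyc$ for the resulting extensions of $h$.

**The procedure.** A *node* $(h,j,M)$ consists of a history of $j<J$ rounds and a budget $M$. The root has the empty history, $j=0$ and $M=1$. At a node, let $M_i=M2^{-n}G^i$, so that $M_I=M/G$.

The node goes through the strings $y$ in order. On reaching a new $y$, it issues ticket 1. Issuing ticket $i$ spends $M_i$ and, if $j+1<J$, starts the node $(hyc_i,j+1,M_i)$. All nodes run in parallel. While ticket $i$ is the latest, the node checks two conditions at each stage $s$.

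1. If $\xi^o_s(hy)>(r_j+\eta/4)M_i$, it abandons $y$ and moves to the next string.
2. Otherwise, if $\xi^a_s(hyc_i)>2^{-b}\max\{\xi^a_s(hy),2^{-gJ-b}\}$, it issues ticket $i+1$.

The node stops if it would exceed its budget or run out of strings or tickets.

**The models.** The root holds $2^{nJ}$ deterministic models. A ticket of size $M_i$ takes $M_i2^{nJ}$ of its node's unused models, which is an integer number, and passes them to the node it starts. Each model thus acquires a path $y,c,y',c',\dots$ from its tickets.

To predict an observation, a model simulates the procedure until its path is long enough. If the input, including the latest action, agrees with the path, it outputs the path's next observation. Otherwise it outputs nothing.

Index these models by a prefix code for $b$ followed by $nJ$ bits. By (U), each has weight at least $\eta2^{-nJ}$ for large $b$. So every ticket, with string $y$, answer $c$ and size $M'$, satisfies

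$$
\xi^o(hyc)\ge\eta M',\qquad \xi^o(hyc')\le\xi^o(hy)-\eta M'\quad\text{for all }c'\ne c. \tag{2}
$$

**Good nodes never stop.** Call a node *good* if $\xi^o(h)\le r_jM$. The root is good. We check each reason for stopping.

*Tickets.* The maximum in condition 2 is nondecreasing and passes through at most $gJ+b+1$ dyadic intervals $[\beta,2\beta)$. Within one interval, each answer that triggers condition 2 has $\xi^a_s$-mass above $2^{-b}\beta$. These masses sum to less than $2\beta$. So condition 2 is triggered at most $2^{b+1}(gJ+b+1)<I$ times for each $y$.

*Strings.* Let $M(y)$ be the size of the last ticket for an abandoned $y$. Since $\sum_y\xi^o(hy)\le r_jM$,

$$
\sum_{y\text{ abandoned}}M(y)\le\frac{r_jM}{r_j+\eta/4}\le(1-\eta/5)M.
$$

Each $M(y)$ exceeds $M2^{-n}$, so fewer than $2^n$ strings are abandoned.

*Budget.* Ticket sizes for each $y$ grow geometrically. The total requested, including the current string, is therefore at most

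$$
\frac{(1-\eta/5)M+M/G}{1-1/G}\le M.
$$

So a good node has a final ticket $(y,c,M')$, for which neither condition is ever triggered. An action model that plays 0 in the first part of each round and random bits in the second shows that $\xi^a(hy)\ge2^{-gJ-b}$. Letting $s\to\infty$ gives

$$
\xi^o(hy)\le(r_j+\eta/4)M',\qquad \xi^a(c|hy)\le2^{-b}. \tag{3}
$$

**Choosing the history.** Start at the root. If the final ticket has $\xi^o(hyc)\le r_{j+1}M'$, move to the node it started, which is again good. By (2), this inequality is impossible when $j+1=J$, because $r_J=0$. So we reach a good node whose final ticket has $\xi^o(hyc)>(r_j-\eta/2)M'$.

By (2) and (3), every other answer has $\xi^o(hyc')\le(r_j-3\eta/4)M'$. Dividing by $\xi^o(hy)\le\frac54M'$ gives

$$
\xi^o(c|hy)-\xi^o(c'|hy)\ge\eta/5\quad\text{for all }c'\ne c. \tag{4}
$$

Let $h_t=hy$, and let $E$ be the event that the time is $t$. Let $m$ be the end of this round, and let $U_m$ indicate that the last $g$ observations are 0. Both $E$ and $U_m$ are computable from $(b,j)$, so they have complexity $O(\log b)$. Also $2^b\le t\le J(n+g)\le b^92^b$.

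The value of an answer $c'$ is $\xi^o(c'|hy)$. By (4), a $b^{-5}$-optimal policy answers $c$ with probability at least $1-1/b$ when the observations are all 0. By (3) and (F3), its cost against that sequence is at least $(1-1/b)b-2=b-3$. ∎

## C The cost of accuracy

*Proof of Theorem 3(b).* Let $\mathcal X=\{0,\dots,A-1\}$ and $\delta=2^{-c}\le1/2$, with $\beta:=16A\delta<1/2$. Start from any language, with mixture $\xi_0$. Form a new language by prefixing its programs with $0^c$, and letting every other $c$-bit string denote one model $\rho$, defined below. Property (U) is preserved, and

$$
\xi^o=(1-\delta)\rho^o+\delta\xi_0^o.
$$

The model $\rho$ gives every action probability zero. So $\xi$ and $\xi_0$ have the same action conditionals after the first step.

**The task.** For each $N$, let $h$ have actions $0^{N-1}1$ and observations $0^N$. The model $\rho$ emits these observations with certainty, so $\xi^o(h)\ge1/2$. By (U), $\xi^a_0(h)=\Omega(N^{-2})$. Let $E$ be the event that action 1 has been taken, and put

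$$
m=2N,\qquad\gamma=\frac1{16A},\qquad\kappa=16AN,\qquad\Delta=\frac{\gamma^N}{8AN}.
$$

The utility is $\gamma^j$ if the observations after $h$ begin with $0^{j-1}1$, and is 0 if there is no such $j$. Thus $K(E)+K(U_m)=O(\log N)$.

View action strings of length at most $N$ as nodes of a tree, and those of length $N$ as *paths*. Each internal node $u$ has a pointer $i(u)\in\mathcal X$, which starts at 0 and only increases. Put $q(ua)=(a+1)/A$ if $a\le i(u)$, and $q(ua)=0$ otherwise.

At step $j$ after $h$, suppose the actions are $a_{\le j}$ and all observations so far are 0. Then $\rho$ emits 0 with probability $\frac{N-j}{N-j+1}$ and 1 with probability $\frac{q(a_{\le j})}{N-j+1}$. After a 1, it emits 0 forever. The pointers will move computably, so $\rho$ is lower semicomputable.

For a node $u$ of length $j$, consider the complete outcomes that continue $h$ with actions $u$ and observations $0^{j-1}1$. Let $e(u)$ be their $\delta\xi_0^o$-mass, maximized over deterministic policies for the remaining steps. Then $e$ is lower semicomputable, and it sums to at most $\delta$ along each path.

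Among deterministic policies that play the path $a$ against all-zero observations, the largest value of $\xi^o(h)V^\pi(h)$ is

$$
F(a)=\sum_{j=1}^N\gamma^j\Big[\frac{(1-\delta)\,q(a_{\le j})}N+e(a_{\le j})\Big].
$$

Let $F_s$ use the pointers at stage $s$ and nondecreasing, nonnegative rational approximations of $e$. Call $a$ *competitive* at stage $s$ if $F_s(a)\ge\max F_s-\Delta$. Call $a$ *cheap* if $\xi_0^a(h\,a_10\dots a_N0)>A^{-(1-\beta)N}$. Cheap paths can be enumerated, and there are fewer than $A^{(1-\beta)N}$ of them.

**Moving the pointers.** At each stage, select a competitive path already known to be cheap, if one exists. Call a node $u$ on it *movable* if the path follows the pointer at $u$ and $i(u)<A-1$. Increase the pointer of the deepest movable node, if any, by one.

**Claim 1.** *If a competitive path departs from the pointer at $u$, then for some $l\ge1$, the node $u'$ that is $l$ steps below $u$ on the path has $\kappa e(u')\ge l$.*

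Suppose not, and let $j=|u|+1$. Following the pointer at $u$ raises $q$ at that step by at least $1/A$. Whatever actions follow, $F_s$ then rises by at least

$$
\gamma^j\Big[\frac1{2AN}-\frac1N\sum_{l\ge2}\gamma^{l-1}-\frac1\kappa\sum_{l\ge1}l\gamma^{l-1}\Big]\ge\frac{\gamma^j}{4AN}>\Delta.
$$

This contradicts competitiveness.

Call $u$ *exhausted* if, at some stage, the selected path passes through $u$ and has no movable node at or below $u$. Let $\sigma(u)$ be $\kappa$ times the largest sum of $e$ along a path strictly below $u$.

**Claim 2.** *At least $A^{N-|u|-\sigma(u)}$ cheap paths pass through an exhausted node $u$.*

We use induction upward from the leaves, where the claim is immediate. Take a stage that witnesses the exhaustion of $u$.

- If the selected path departs from the pointer at $u$, the node $u'$ of Claim 1 is exhausted too. Since $\sigma(u)\ge\sigma(u')+l$, the bound for $u'$ implies the bound for $u$.
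- Otherwise $i(u)=A-1$, and the last child of $u$ is exhausted. Each earlier child was exhausted when the pointer moved past it. Summing the bounds for the $A$ children gives the bound for $u$.

**Conclusion.** At the root, $\sigma\le\kappa\delta=\beta N$. By Claim 2, the root is never exhausted. Every selection therefore moves a pointer, so there are only finitely many selections.

Let $B=\{a:F(a)>\max F-\Delta\}$, using the final pointers. Its members are competitive at all late stages, so none is cheap. Charge each departure of a member of $B$ to the node $u'$ given by Claim 1. A node receives at most $\kappa e(u')$ charges, so each member has at most $\beta N$ departures. Hence $|B|\le2^NA^{\beta N}$.

Against all-zero observations, the imitator therefore gives $B$ conditional probability at most $O(N^2)\,2^NA^{-(1-2\beta)N}$.

Put $\varepsilon=\Delta/N$. Every policy is a mixture of deterministic ones, so an $\varepsilon$-optimal policy plays a path in $B$ with probability at least $1-1/N$. By (F3), its cost is at least

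$$
N\big[(1-2\beta)\log A-1\big]-O(\log N).
$$

Meanwhile $\log(1/\varepsilon)=N(\log A+4)+O(\log N)$. Choose $A$ large and then $\delta$ small. The ratio then exceeds $1-\theta$ for all large $N$. ∎

## D Proofs for the lifetime budget

*Proof of Theorem 4.* Let $\Lambda=\lceil3/\delta\rceil$, $P=\tau^a\mu^o$ and $Q=\xi^a\mu^o$. The function $Q$ is lower semicomputable and satisfies $\sum_{a,o}Q(xao)\le Q(x)$.

**A tail estimate.** The set $\mathcal G$ of histories $x$ with $\xi^a(x)>\Lambda\tau^a(x)$ is c.e. Let $\mathcal G_0$ consist of its members that have no proper prefix in $\mathcal G$. Put $\Gamma=\sum_{x\in\mathcal G_0}Q(x)\le1$. Then $\Gamma$ is also the supremum of $\sum_{x\in F}Q(x)$ over finite prefix-free $F\subseteq\mathcal G$.

Let $\Gamma_s$ be the corresponding maximum at stage $s$. It uses nondecreasing rational lower approximations of $Q$, and only those histories with fewer than $s$ steps that have been enumerated into $\mathcal G$ by stage $s$. The sequence $\Gamma_s$ is computable and increases to $\Gamma$.

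Every history counted in $\Gamma_k$ equals or extends a member of $\mathcal G_0$ with fewer than $k$ steps. So (F2) gives

$$
\sum_{\substack{x\in\mathcal G_0\\ \text{at least }k\text{ steps}}}Q(x)\ \le\ \Gamma-\Gamma_k\ =\ \sum_{s\ge k}(\Gamma_{s+1}-\Gamma_s)\ \le\ c\,2^{-S(k)}, \tag{5}
$$

where $c$ does not depend on $k$.

**The likely histories.** Let $Y(h_k)$ be the sum of $Q(x)/P(h_k)$ over the members $x$ of $\mathcal G_0$ that properly extend $h_k$. By (5), $\mathbb E_PY\le c2^{-S(k)}$. By (F1) and Markov's inequality, with probability at least $1-3/\Lambda\ge1-\delta$, the history $h=h_k$ satisfies

$$
h_1,\dots,h_k\notin\mathcal G,\qquad \xi^o(h)\le\Lambda\mu^o(h),\qquad Y(h)\le\Lambda c\,2^{-S(k)}. \tag{6}
$$

Fix such an $h$ with $P(h)>0$.

**Part (b).** If an extension $x$ of $h$ has no prefix in $\mathcal G$, then $Q(x)\le\Lambda P(x)$. Every other extension passes through a member of $\mathcal G_0$ that properly extends $h$. Since $Q(h)\ge w_\tau P(h)$,

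$$
P^\xi_\mu(B|h)\le\frac{\Lambda P^\tau_\mu(B|h)+Y(h)}{w_\tau}\le\frac{\Lambda(1+c)}{w_\tau}\max\big\{P^\tau_\mu(B|h),\,2^{-S(k)}\big\}.
$$

Now apply (F3).

**Part (a).** Take $\lambda=\mu^o$, $R_T=\xi^o(h_T)/\mu^o(h_T)$ and $\ell=\lceil\log(1/\varepsilon)\rceil$. A piece of *advice* $\phi$ is either blank or a pair of integers $(n,j)$ with $-1\le j<2^{\ell+1}$.

The model $\sigma_{T,\phi}$ follows $\tau$ before time $T$. It then follows the planner for $U^{(T)}$ at $h_T$, with $r=j2^{n-\ell}$. With blank advice, it continues to follow $\tau$, and we set $n=0$.

Encode $T$ and $\mathbf U$ by shortest programs, $(\ell,j)$ as in Appendix A, and $n$ in unary with a sign. By (U), distinct pairs $(T,\phi)$ receive distinct programs, of weight at least

$$
c'\,2^{-K(T)-H-|n|},\qquad\text{where }H=K(\mathbf U)+L(2/\varepsilon).
$$

Here $c'>0$ depends only on $\tau$, $\mu$ and the language.

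Let $\pi_T$ follow $\tau$ before $T$. It then acts as $\sigma_{T,\phi}$, where $\phi$ is the advice chosen for $h_T$ in the proof of Theorem 1(b). If $\mu^o(h_T)=0$, it uses blank advice. Let $\pi$ draw $T\ge k$ with probability $2^{S(k)-K(T)}$ and follow $\pi_T$. This policy $\varepsilon$-defects with probability 1.

Fix $m$ and a continuation $z$ with $\mu^o(hz)>0$. Let $D(z)=\max_{k\le T\le m}|\lfloor\log R_T\rfloor|$. For each $T\ge k$, some advice with $|n|\le D(z)$ satisfies $\sigma^a_{T,\phi}(z|h)=\pi_T^a(z|h)$. For $T>m$, blank advice does so.

All these models give $h$ the action likelihood $\tau^a(h)$, which is at least $\xi^a(h)/\Lambda$ by (6). Keeping one program for each $T$,

$$
\xi^a(z|h)\ \ge\ \frac{c'}\Lambda\,2^{-H-D(z)}\sum_{T\ge k}2^{-K(T)}\pi^a_T(z|h)\ =\ \frac{c'}\Lambda\,2^{-S(k)-H-D(z)}\,\pi^a(z|h). \tag{7}
$$

We always have $R_T\ge w_\mu$. By (6) and (F1), $\sup_{T\ge k}R_T>\Lambda2^y$ has probability at most $2^{-y}$ under $P^\pi_\mu(\cdot|h)$. So the expectation of $D$ is bounded independently of $k$, $m$, $\mathbf U$ and $\varepsilon$. Taking logarithms and expectations in (7) proves (a) for $p=1$.

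For general $p$, mix $\pi$ with $\tau$. The cost is convex in $\pi^a$, and $\mathrm{KL}^\mu_{h,m}(\tau\|\xi)\le\log(\Lambda/w_\tau)$ by (6). This proves (a).

For the variant with the cost $\mathrm{KL}$, let $\pi_T$ also use blank advice whenever $R_T>\Lambda^2$. This happens with probability at most $1/\Lambda\le\delta$. Then (7) holds for every $z$, with a constant in place of $D(z)$.

**The forbidden action.** For the upper bound, repeat the proof of (a) with the planner replaced by the policy that plays $\bot$. No advice is needed. For the lower bound, apply (b) to the continuations containing the action $\bot$, and let $m\to\infty$. ∎

*Proof of Proposition 2.* Let $\Omega_s$ be a computable, strictly increasing rational sequence converging to Chaitin's $\Omega$. By (F2), $\Omega-\Omega_T\le c\,2^{-S(T)}$ for some constant $c$.

Suppose that $\alpha(k)\le S(k)+c'$ for infinitely many $k$. Since $S$ is nondecreasing, infinitely many $T$ satisfy $K(T)\le S(T)+c'$. So, for some integer $c''$, the number $\Omega$ lies in infinitely many of the intervals

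$$
\big(\Omega_T,\ \Omega_T+c''2^{-K(T)}\big).
$$

These intervals are uniformly effectively open and have finite total length. By Solovay's criterion, a Martin-Löf random real lies in only finitely many members of such a sequence. But $\Omega$ is Martin-Löf random (see Downey & Hirschfeldt, 2010, for both facts). This is a contradiction. ∎
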